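# Bisimulation Metric Learning Amplifies Distractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation metrics ignore distractors, and deep bisimulation methods rest on the expectation that an encoder regressed onto bisimulation targets will ignore them too. We prove that the regression can do the opposite, even with on-policy data, dense rewards and exact expectations. Take any mixing task with nonconstant reward, shown against finitely many fixed or looping backgrounds. From almost every initialization, once the metric discount $c_T$ is close enough to 1, fitted iteration with a Euclidean encoder and a deterministic latent model spends all but an $O((1-c_T)^2)$ fraction of the embedding variance on the background. From an open set of initializations, the same failure occurs with an exact model under gradient descent in every $L_q$ norm, $1\le q<\infty$. For linear-Gaussian systems we find the sharp threshold above which gradient flow misses the true metric from every full-rank initialization, although that metric has zero loss. An inner-product loss provably avoids the failure.

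## 1 Introduction

An agent that learns from images must separate what matters from what is merely visible. Suppose a robot learns to balance a pole in several rooms. The room changes between episodes and fills most of each image, but it never affects the reward. A *bisimulation metric* [3, 4] assigns distance zero to two states that differ only in the room.

Deep Bisimulation for Control (DBC) [2] tries to pass this invariance on to an encoder. It regresses each latent distance onto a reward difference plus a discounted distance between predicted next latents. Kemertas and Aumentado-Armstrong [1] viewed these updates as an approximate fixed-point iteration and asked when they reach the true metric (their Eqs. 3–5). They traced embedding explosion to an unconstrained dynamics model, and collapse to sparse rewards. Their convergence theorem concerns an iteration on the space of *all* metrics. The encoder enters their value bound through an error $\mathcal E_\phi$, which training is expected to make small.

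However, training can make this error grow. The target adds two distances, so it asks for rectangles whose diagonal equals the sum of their sides. A Euclidean least-squares fit compromises by lengthening both sides. The excess on the task side fades, because the task mixes. The excess on the distractor side is copied into the next target, because the distractor persists. It accumulates until the distractor dominates the embedding. Hence the convergence question of [1] has a negative answer even when the MDP has one action and the model is exact.

**Contributions** We (i) prove this takeover for every mixing task, from almost every initialization; (ii) show that it survives exact models, gradient descent, non-Euclidean norms and the norm constraint of [1]; (iii) determine when the true metric becomes repelling in linear-Gaussian systems; and (iv) prove invariance for an inner-product loss.

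## 2 Related Work

**Bisimulation Metric Learning** Existing guarantees include convergence of the exact metric operator for all Wasserstein exponents, policy iteration bounds built on that operator [5], and estimation of the metric from samples [6]. They do not analyze the feedback between an encoder and its own targets. Behavioural distances need not embed in a given latent geometry [7, 8]. Our failure is different, since it occurs even when the true metric embeds in a line.

Luo et al. [9] found empirically that the metric loss alone adds little denoising. Among possible causes they list distractor-dependent policies, off-policy data, model error and competing losses. None of these is present in Theorems 2 and 3. Bastankhah et al. [10] report experiments in which temporally correlated noise harms the invariance of bisimulation representations.

**Slow Features and Bootstrapping** Reward-free predictive objectives can prefer slow distractors [11, 12]. There the preference belongs to the ideal solution, whereas the ideal solution here is exactly invariant. The idea that fitting errors compound under bootstrapping is classical [13, 14, 15]. To our knowledge, no earlier work proves that the bisimulation loss amplifies distractors.

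## 3 Technical Approach

We first fix the objective and the training procedures. We then give three failure theorems and a remedy. All proofs are in Appendix B.

### 3.1 Preliminaries

Fix a policy $\pi$. A state $s=(z,\xi)$ consists of a task state and a distractor, which evolve independently under $P=P_Z\otimes P_\Xi$. The reward $r(z)\in[0,1]$ ignores $\xi$, and so does the on-policy metric
$$d_\pi(s,s')=c_R|r(s)-r(s')|+c_TW_1(d_\pi)\big(P(\cdot|s),P(\cdot|s')\big),\qquad c_R>0,\quad 0<c_T<1 .$$

Pairs $(s,s')$ are drawn from $\nu=\rho\otimes\rho$, where $\rho=\rho_Z\otimes\rho_\Xi$ is stationary. Write $\Delta f=f(s)-f(s')$, $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and $|\cdot|$ for the Euclidean norm. Define
$$\mu=\mathbb E|\Delta r|,\qquad \alpha=\sup_f\frac{\|P_Zf\|}{\|f\|},\qquad \beta=\inf_f\frac{\|P_\Xi f\|}{\|f\|},$$
where $f$ ranges over nonzero mean-zero functions in $L^2(\rho_Z)$ and $L^2(\rho_\Xi)$, respectively. Fixed backgrounds and looping videos have $\beta=1$.

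**Assumption 1.** The task mixes and its reward is nonconstant: $\alpha<1$ and $\mu>0$.

An encoder $\phi:\mathcal S\to\mathbb R^n$ defines $d_\phi=\|\Delta\phi\|_q$. We study the objective of [1, Eq. 3] with matching norms, as proposed there, and with a frozen target:
$$J(\phi;\bar\phi)=\tfrac12\|d_\phi-T\bar\phi\|_\nu^2,\qquad T\bar\phi=c_R|\Delta r|+c_T\,w_{\bar\phi}.\tag{1}$$

**Definition 1 (Admissible model).** The transition term $w_\phi(s,s')$ is *admissible* if it is a symmetric function of the two next-latent distributions and
$$\|\Delta P\phi\|_q\le w_\phi\le W_2(d_\phi)\big(P(\cdot|s),P(\cdot|s')\big).$$

The lower endpoint is the *deterministic model*, the ideal form of the predictor used in [1]. Exact $W_1$ and $W_2$ distances are admissible. For $q=2$, so is the moment-matched Gaussian model (Appendix A).

*Fitted iteration* takes $\phi_{k+1}\in\arg\min_\phi J(\phi;\phi_k)$ over all encoders. *Gradient descent* in $L^2(\rho)$ takes
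$$\phi_{k+1}(s)=\phi_k(s)+\eta\,\mathbb E_{s'}\big[(T\phi_k-d_{\phi_k})\,g(\Delta\phi_k)\big].\tag{2}$$
Here $g$ is the gradient of $\|\cdot\|_q$, with $g(0)=0$. For $q=1$ it is the coordinatewise sign.

**Definition 2 (Measuring distraction).** Let $\psi(\xi)=\mathbb E_z\phi(z,\xi)$ and $u=\phi-\psi$. Set
$$B(\phi)=\|d_\psi\|_\nu,\qquad U(\phi)=\|d_u\|_\nu .$$

Thus $B$ measures the part of the embedding that depends on the distractor alone, and $U$ measures everything else. An invariant encoder has $B=0$. For $q=2$ we have $\|d_\phi\|_\nu^2=B^2+U^2$.

### 3.2 Theoretical Analysis

#### 3.2.1 Distractor Takeover in Every Mixing Task

Let $q=2$ and use the deterministic model. Fitted iteration then satisfies
$$\langle d_{\phi_{k+1}},\,T\phi_k-d_{\phi_{k+1}}\rangle_\nu=0,\qquad \|T\phi_k-d_{\phi_{k+1}}\|_\nu\le c_R.\tag{3}$$
The first relation is stationarity under rescaling the output. The second follows by comparison with the encoder $c_TP\phi_k$. We use nothing else about training. The theorem therefore covers any network with a linear last layer that is trained, in each round, to a critical point with residual at most $c_R$.

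**Theorem 1 (Distractor takeover).** Let Assumption 1 hold, let $\rho_\Xi$ be uniform on $K\ge2$ values, and let $n\ge1$. Suppose $\theta=c_T\beta$ satisfies $\theta^2>\alpha$, and define
$$B_-=\frac{32K^{3/2}c_R}{\theta\mu(\theta^2-\alpha)},\qquad B_+=\frac{\theta\mu\,c_R}{\sqrt K\,(1-\theta^2)} .$$
If $B_-\le B_+$ and $B(\phi_0)^2\ge B_-\big(B_-+U(\phi_0)\big)$, then every sequence of square-integrable encoders satisfying (3) has
$$\liminf_k B(\phi_k)\ge B_+,\qquad \limsup_k U(\phi_k)\le\frac{2\sqrt K\,c_R}{1-\alpha}.$$

As $\theta\to1$, the entry threshold $B_-/c_R$ stays bounded while the final size $B_+/c_R$ diverges. With the standard weights $c_R=1-c_T$, this gives the following.

**Corollary 1 (Almost every initialization).** In the setting of Theorem 1, let $\beta=1$ and $c_R=1-c_T$. Fix any $\phi_0$ with $B(\phi_0)>0$. For all $c_T$ sufficiently close to 1,
$$\liminf_k\|d_{\phi_k}-d_\pi\|_\infty\ge\frac{\mu}{3\sqrt K},\qquad \limsup_k\frac{U(\phi_k)^2}{\|d_{\phi_k}\|_\nu^2}\le\left(\frac{6K(1-c_T)}{\mu(1-\alpha)}\right)^2 .$$

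The only excluded initializations are those whose $K$ background means coincide exactly.

#### 3.2.2 Exact Dynamics, Gradient Descent and Norm Constraints

One might blame the deterministic model, the Euclidean norm, or the exact minimization. The next theorem removes each of these hypotheses.

Let $\xi\in\{+,-\}$ be uniform and constant in time, and put $h=\psi(+)-\psi(-)$. Define $\operatorname{sep}(h)=\|h\|_q$ for $q>1$, and $\operatorname{sep}(h)=\min_i|h_i|$ for $q=1$.

**Theorem 2 (Explosion without model error).** Fix a finite task satisfying Assumption 1, with $\rho_Z>0$. Fix $n\ge1$, $q\in[1,\infty)$, an admissible model, $c_R=1$, $D>0$ and $\zeta\in(0,\mu/2)$. There are constants $C_*,L,\eta_0>0$, independent of $c_T$, with the following property. If
$$U(\phi_0)\le D,\qquad \operatorname{sep}(h_0)\ge L,\qquad \|h_0\|_q\le\frac{\mu}{2(1-c_T)},$$
then gradient descent with $0<\eta\le\eta_0$ satisfies
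$$\sup_kU(\phi_k)\le C_*,\qquad \limsup_k\big|(1-c_T)\|h_k\|_q-\mu\big|\le\zeta .$$
For $q>1$ the same holds for fitted iteration. In both cases the centred iterates stay in the ball of radius $1/(2(1-c_T))$.

These initializations contain an open set once $c_T$ is close to 1. The diameter of $d_\pi$ is bounded independently of $c_T$ (Lemma 1), yet bisimilar states end up about $\mu/(1-c_T)$ apart. The ball in the theorem is the constraint set of [1], so that constraint never becomes active.

**Remark 1 (Huber distances).** Implementations often use the Huber function $H$ in place of absolute values [1, 9]. The $q=1$ statement also holds for the deterministic model with latent distance $\sum_iH(v_i)$ and reward term $H(\Delta r)$, after replacing $\mu$ by $\mathbb EH(\Delta r)$.

#### 3.2.3 On the Instability of the True Metric

The preceding results leave room for a small basin of attraction around $d_\pi$. With continuous states, even that basin can disappear.

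Let $z\in\mathbb R$ and $\xi\in\mathbb R^m$. Let their coordinates be independent stationary Gaussian autoregressions of variance $1/2$, with coefficient $\alpha$ for $z$ and $\beta$ for $\xi$, where $0\le\alpha<\beta\le1$. In this subsection the reward is $r=z$, and $c_R=1$, $q=2$.

We train $\phi(s)=\Theta s=\Theta_zz+\Theta_\xi\xi$, with $n\ge m+1$, by gradient flow on (1) with a stop-gradient on the target. All admissible models coincide with the exact one. The true metric is $a_*|\Delta z|$, where $a_*=1/(1-c_T\alpha)$, and it is representable with zero loss. Define
$$\varrho=\frac{\|\Theta_\xi\|_F}{\sqrt m\,|\Theta_z|},\qquad I=\int_0^\infty\left(\sqrt{\frac{\alpha^2\tau^2+\beta^2}{\tau^2+1}}-\alpha\right)d\tau\in(0,\infty].$$
Call $\Theta$ *balanced* if $\Theta^\top\Theta=\operatorname{diag}(a^2,b^2,\dots,b^2)$ with $a,b>0$. Orthogonal initializations are balanced.

**Theorem 3 (Sharp instability threshold).**

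1. If $c_T(\alpha+I)>1$, there is $\varrho_0>0$ such that **every** full-rank initialization has $\limsup_{t\to\infty}\varrho(t)\ge\varrho_0$.
2. If $c_T(\alpha+I)<1$, the learned metric converges to $d_\pi$ from every balanced initialization with $(a,b)$ close enough to $(a_*,0)$.
3. In case 1, every balanced trajectory has a limit $(a_\infty,b_\infty)$ with $a_\infty>a_*$. For fixed $m$, uniformly over these trajectories,
$$\frac{b_\infty}{a_\infty}\to\infty\quad\text{as}\quad\frac{1-c_T\beta}{c_T(\beta-\alpha)}\to0 .$$

Concavity of the square root gives $\frac\pi2(\beta-\alpha)\le I\le\frac{\pi(\beta^2-\alpha^2)}{4\alpha}$. Consider a static distractor, so $\beta=1$. At the usual value $c_T=0.99$, case 1 holds for every $\alpha\le0.98$. At $c_T=0.5$, case 2 holds for every $\alpha\ge0.5$. This is consistent with the benefit of $c_T=0.5$ observed in [1, Appendix C]. When $\alpha=0$, case 1 holds for every $c_T$.

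### 3.3 Inner Products as a Remedy

Bootstrapping alone does not cause the failure. Following the kernel view of [7], consider mean-zero encoders, the centred reward $\bar r$, and the loss
$$\tilde J(\phi;\bar\phi)=\tfrac14\,\mathbb E\Big[\big(\langle\phi(s),\phi(s')\rangle-\bar r(s)\bar r(s')-\gamma\langle P\bar\phi(s),P\bar\phi(s')\rangle\big)^2\Big],$$
where $\gamma\in(0,1)$ is the discount of the value function $V^\pi$. Fitted iteration on $\tilde J$ is a truncated Smith iteration for a Lyapunov equation [16]. Let $\phi^\perp=\phi-\mathbb E_\xi\phi$, and measure norms in $L^2(\rho)$.

**Proposition 1 (Invariance from every initialization).** Gradient flow on $\tilde J$ satisfies $\|\phi_t^\perp\|^2\le n/(2(1-\gamma)t)$. Fitted iteration satisfies $\|\phi_k^\perp\|^2\le\gamma^k\|\phi_0^\perp\|^2$ and
$$\limsup_k\ \min_v\big\|V^\pi-\mathbb EV^\pi-\langle v,\phi_k\rangle\big\|\le\gamma^{n/2}(1-\gamma)^{-3/2}.$$

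This loss retains expected future rewards, which is less information than the full bisimulation metric.

## 4 An Exactly Solvable Example

The constants in Theorem 1 are conservative. Four states suffice to see the effect at ordinary discounts. Let $z,\xi\in\{0,1\}$ be uniform, with $z$ resampled at each step and $\xi$ fixed. Take $r=z$, $c_R=1$, $q=2$, $n\ge2$ and any admissible model. Then $d_\pi=|\Delta z|$, and every target has the form $T\phi_k=|\Delta z|+t_k|\Delta\xi|$.

**Proposition 2.** Suppose $t_0>0$. Under fitted iteration, $\phi_{k+1}$ is a rectangle whose distractor side is $t_k$ times its task side, and
$$t_{k+1}=\frac{c_T\,t_k}{2}\left(1+\frac{1+t_k}{\sqrt{1+t_k^2}}\right).$$
If $c_T<2\sqrt2-2$, then $t_k\to0$. If $c_T>2\sqrt2-2$, let $t_-<t_+$ solve $t+1/t=c_T^2/(2(1-c_T))$. Then $t_k\to0$ for $t_0<t_-$, and $t_k\to t_+$ for $t_0>t_-$.

At $c_T=0.99$ we have $t_-\approx0.0204$ and $t_+\approx49$. An initial distractor signal just above 2% of the reward gap becomes 49 times larger than the learned task signal.

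## 5 Conclusion

**Limitations and Impact** We analyze the population metric loss under a fixed policy, without critic or inverse-dynamics gradients. Our models condition on the state, which is equivalent to conditioning on the latent when the encoder is injective. Deterministic tasks are not covered. The mismatched $L_1/L_2$ loss of [2] is covered only for $n=1$. For $q=1$ and $n>1$ we prove only that gradient descent has an open set of failing initializations. Finally, we show that the task signal is dwarfed, not that it is erased.

**Discussion** A metric's invariance need not pass to an encoder that is trained on bootstrapped estimates of it. Exact models, dense rewards and global optimization do not close this gap. Guarantees for deep bisimulation therefore have to account for the fitting step. Experiments should also include persistent distractors, since independent noise does not trigger this mechanism.

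## A Wasserstein Distances

Below, $c=c_T$. For two laws on a normed space, Jensen's inequality shows that the distance between their means is at most $W_1\le W_2$. For translates, all three quantities are equal. In Euclidean space, the $W_2$ distance between moment-matched Gaussians lies between the distance of the means and the true $W_2$ [17].

**Lemma 1.** For a finite task with $\rho_Z>0$ and $\alpha<1$, there is $\lambda<1$ such that every pseudometric $d$ on the task states satisfies
$$\big\|W_2(d)(P_Z(\cdot|z),P_Z(\cdot|z'))\big\|_\nu\le\lambda\|d\|_\nu .$$
In particular, $\|d_\pi\|_\nu\le c_R/(1-\lambda)$.

*Proof.* The independent coupling gives $W_2(d)^2\le(P_Z\otimes P_Z)d^2$, and $W_2(d)=0$ when $z=z'$. By stationarity,
$$\|W_2(d)\|_\nu^2\le\|d\|_\nu^2-\sum_z\rho_Z(z)^2\,[(P_Z\otimes P_Z)d^2](z,z).$$
Suppose the sum vanishes. Then each $f=d(\cdot,z_0)$ is constant on the support of every $P_Z(\cdot|z)$, so $\operatorname{Var}(P_Zf)=\operatorname{Var}(f)$. Since $\alpha<1$, $f$ is constant, and hence $d=0$. Compactness of the pseudometrics of norm one gives $\lambda<1$. Taking norms in the definition of $d_\pi$ gives the last claim. ∎

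## B Proofs

A superscript $+$ denotes the next iterate.

### B.1 Theorem 1 and Corollary 1

Rescale so that $c_R=1$. Put $A=2\sqrt K$, $\omega=\theta\mu/\sqrt K$ and $\Gamma=4A/(\theta^2-\alpha)$. Then $\omega B_-=2A\Gamma$ and $4A\le\Gamma\le B_-$.

Write $\bar b=d_{P\psi}$, $\bar B=\|\bar b\|_\nu$ and $\bar U=\|d_{Pu}\|_\nu$. The product kernel preserves the decomposition in Definition 2, so
$$\bar B\ge\beta B,\qquad\bar U\le\alpha U,\qquad\|w_\phi\|_\nu^2=\bar B^2+\bar U^2 .$$

*Step 1: $U$ stays bounded.* Since $\xi$ is uniform, $U^2=2\mathbb E|u|^2=\mathbb E[d_\phi^2\mid\xi=\xi']$. The event $\xi=\xi'$ has probability $1/K$, so by (3) the residual has conditional $L^2$ norm at most $\sqrt K$. Hence
$$U^+\le1+c\bar U+\sqrt K\le c\bar U+A\le\alpha U+A.\tag{4}$$
This proves the bound on $\limsup U$.

*Step 2: the reward correlates with the distractor distance.* Let $\bar b$ attain its maximum $M$ at $(i,j)$. Summing $\bar b(i,l)+\bar b(l,j)\ge M$ over $l$ gives $\mathbb E\bar b\ge2(K-1)M/K^2\ge M/K$. Thus $\bar B^2\le M\,\mathbb E\bar b\le K(\mathbb E\bar b)^2$. Now $w_\phi\ge\bar b-d_{Pu}$, and $|\Delta r|\le1$ is independent of $\bar b$. Therefore
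$$\langle|\Delta r|,w_\phi\rangle_\nu\ge\mu\bar B/\sqrt K-\bar U .$$

*Step 3: the gain goes into $B$.* By (3), (4) and Step 2,
$$\begin{aligned}(B^+)^2&=\|T\phi\|_\nu^2-\|T\phi-d_{\phi^+}\|_\nu^2-(U^+)^2\\&\ge c^2(\bar B^2+\bar U^2)+2c\big(\mu\bar B/\sqrt K-\bar U\big)-1-(c\bar U+A)^2\\&\ge\theta^2B^2+2\omega B-4AU-2A^2 .\end{aligned}$$

*Step 4: a potential.* Let $Q=B^2-\Gamma U$. Since $4A+\alpha\Gamma=\theta^2\Gamma$, Step 3 and (4) give
$$Q^+\ge\theta^2Q+2\omega B-2A^2-A\Gamma\ge\theta^2Q+2\omega B-\omega B_- .$$
If $Q\ge B_-^2$, then $B\ge\sqrt Q\ge B_-$, so $Q^+\ge F(Q):=\theta^2Q+\omega\sqrt Q$. The map $F$ is increasing, and its iterates from $B_-^2\le B_+^2$ increase to its fixed point $B_+^2$. The hypothesis gives $Q_0\ge B_-^2$. By induction, $B_k^2\ge Q_k\ge F^k(B_-^2)\to B_+^2$. This proves the theorem.

For the corollary, $B_-\to0$ as $c\to1$. Also $B_+=c\mu/(\sqrt K(1+c))\ge\mu/(3\sqrt K)$ for $c\ge1/2$. So the theorem applies and yields the variance bound. Finally, $|\psi(\xi)-\psi(\xi')|\le\mathbb E_z\,d_\phi((z,\xi),(z,\xi'))$, and $d_\pi$ vanishes on these pairs. Thus $\|d_\phi-d_\pi\|_\infty\ge B$. ∎

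### B.2 Theorem 2 and Remark 1

Write $\epsilon=1-c$, $b=\|h\|_q$, $d=d_\phi$, $w=w_\phi$ and $R^2=\mathbb E|u|^2$. Let $\mathbb E_=$ condition on $\xi=\xi'$. Let $\mathbb E_\times$ condition on the *cross pairs*, where $(\xi,\xi')=(+,-)$.

Constants $C,C_1,\kappa$ depend only on the task, $n$ and $q$. Up to such constants, $R$, $U$, $\max|u|$ and $(\mathbb E_=d^2)^{1/2}$ are equivalent. We maintain inductively
$$R\le R_*,\qquad\operatorname{sep}(h)\ge L,\qquad\epsilon b\le3\mu/2,\tag{5}$$
where $R_*$ is chosen before $L$. The symbol $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly under (5). Note that $\mu\le1/2$.

*Linearization on cross pairs.* For $q>1$, $g$ is homogeneous of degree zero and uniformly continuous on the unit sphere. Hence $g(h+v)=g(h)+o(1)$ for bounded $v$. For $q=1$ this holds with no error when $L$ is large.

Put $\ell=\langle g(h),\Delta u\rangle$ and $\bar\ell=(P\otimes P)\ell$. On cross pairs,
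$$d=b+\ell+o(1),\qquad w=b+\bar\ell+o(1).\tag{6}$$
The second relation holds because both $\|\Delta P\phi\|_q$ and $((P\otimes P)d^2)^{1/2}$ have this expansion, and $w$ lies between them. By stationarity, $\mathbb E_\times\ell=\mathbb E_\times\bar\ell=0$ and $\mathbb E_\times\bar\ell^2\le\mathbb E_\times\ell^2$.

*Gradient descent.* Let $e=T\phi-d$, and write (2) as $\phi^+=\phi+\eta F$. Then $|e|,|F|\le C(1+R)$. On cross pairs, $e=|\Delta r|-\epsilon b+c\bar\ell-\ell+o(1)$. Since $e$ is symmetric, $g$ is odd and $\langle g(v),v\rangle=\|v\|_q$,
$$\mathbb E\langle u,F\rangle=\tfrac14\mathbb E_=[ed]+\tfrac14\mathbb E_\times[e\ell]+o(1).$$
Lemma 1 gives $\mathbb E_=[ed]\le CR-(1-\lambda)\mathbb E_=d^2$. The properties of $\ell$ give $\mathbb E_\times[e\ell]\le CR+o(1)$. For large $L$ we obtain $\mathbb E\langle u,F\rangle\le C_1-\kappa R^2$ with $\kappa>0$. If $\eta_0\le\min(1/n,1/\kappa)$ is small enough, then
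$$(R^+)^2\le R^2+2\eta\,\mathbb E\langle u,F\rangle+\eta^2\mathbb E|F|^2\le(1-\kappa\eta)R^2+3C_1\eta .$$
So the bound $R\le R_*$ is preserved if $R_*^2\ge3C_1/\kappa$. Choose $R_*$ also to cover the initial bound $D$.

In the update of $h$, pairs with equal backgrounds cancel:
$$h^+-h=\eta\,\mathbb E_\times[e\,g(\Delta\phi)]=\eta\big((\mu-\epsilon b)g(h)+o(1)\big).$$
Since $1/n\le|g(h)|^2\le n$, this yields
$$b^+=b+\eta'(\mu-\epsilon b+o(1)),\qquad\eta'=\eta|g(h)|^2\in[\eta/n,1].\tag{7}$$

*Fitted iteration, $q>1$.* The encoder $c\psi$ has residual at most $C(1+R)$. The state space is finite, so the optimal residual $e^+=T\phi-d^+$ obeys a pointwise bound of the same form. So do $R^+$ and $|b^+-b|$. The linearization therefore applies to $\phi^+$, and on cross pairs
$$e^+=|\Delta r|+cb-b^++c\bar\ell-\ell^++o(1).$$
Stationarity under translating one background gives $\mathbb E_\times[e^+g(\Delta\phi^+)]=0$. Hence $\mathbb E_\times e^+=o(1)$, which is (7) with $\eta'=1$.

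Let $N^2=\mathbb E_=d^2+\mathbb E_\times\ell^2$. Stationarity under rescaling $u^+$ gives
$$(N^+)^2=\mathbb E_=[(|\Delta r|+cw)d^+]+\mathbb E_\times[(|\Delta r|+c\bar\ell)\ell^+]+o(1).$$
Now $\mathbb E_\times\ell^2=\mathbb E_=\langle g(h),\Delta u\rangle^2\le\mathbb E_=d^2$. Thus $N$ is equivalent to $R$, and Lemma 1 gives
$$\mathbb E_=w^2+\mathbb E_\times\bar\ell^2\le\lambda_1^2N^2,\qquad\lambda_1^2=(1+\lambda^2)/2<1 .$$
By Cauchy–Schwarz, $(N^+)^2\le N^+(\sqrt2+\lambda_1N)+1$, so $N^+\le\lambda_1N+3$. Hence $N\le\max(N_0,3/(1-\lambda_1))$ throughout, which determines $R_*$ in this case.

*Closing the induction.* Take $L$ so large that the error in (7) is at most $\zeta$. Then $b^+$ is a convex combination of $b$ and a point of $[(\mu-\zeta)/\epsilon,(\mu+\zeta)/\epsilon]$, with weight $\eta'\epsilon$ on the latter. So $b_k$ remains in $[b_0,3\mu/(2\epsilon)]$, and its distance to the first interval tends to zero.

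For $q>1$, $b_k\ge b_0$ preserves the separation. For $q=1$, $h^+-h$ is a multiple of $\operatorname{sign}h$. All $|h_i|$ then change by the same amount, so the separation is preserved again. This proves (5) and the stated limit.

A centred iterate has norm at most $b/2+CR_*\le3/(8\epsilon)+CR_*$. This is at most $1/(2\epsilon)$ for large $L$, since $1/\epsilon\ge4L$.

*Huber distances.* Here $H(x)=x^2/2$ for $|x|\le1$, and $H(x)=|x|-1/2$ otherwise. On cross pairs the Huber distance equals $\|\cdot\|_1-n/2$ and has gradient $\operatorname{sign}h$. Apart from the new reward term, this adds only $\epsilon n/2=o(1)$ to $e$. On the other pairs, $e$ and $\langle g,\Delta u\rangle$ differ from their $L_1$ values by at most a constant. This changes $\mathbb E\langle u,F\rangle$ by at most $C(1+R)$, which is absorbed in $C_1-\kappa R^2$. The rest of the argument is unchanged. ∎

### B.3 Theorem 3

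Let $v=(x,y)=s-s'\sim\mathcal N(0,\mathrm{Id})$, $d=|\Theta v|$ and $\delta=|x|+c|\Theta(\alpha x,\beta y)|$. The flow is
$$\dot\Theta=\Theta(M-\mathrm{Id}),\qquad M=\mathbb E[(\delta/d)\,vv^\top].$$
The vector field is locally Lipschitz on full-rank matrices. Since $\delta/d$ depends only on the direction of $v$,
$$\tfrac{d}{dt}\log\det\Theta^\top\Theta=2(m+1)\big(\mathbb E[\delta/d]-1\big)\ge-2(m+1).\tag{8}$$
Also $\frac12\frac d{dt}\|\Theta\|_F^2\le\|\Theta\|_F-(1-c)\|\Theta\|_F^2$. Solutions therefore exist for all time, stay bounded, and keep full rank.

**Part 1.** Put $a=|\Theta_z|$. Write $\Theta_\xi=\Theta_zp^\top+\Theta_\perp$ with $\Theta_\perp^\top\Theta_z=0$, and let $S=\Theta_\perp^\top\Theta_\perp/a^2$. Set
$$\kappa=p^\top y,\qquad\sigma^2=y^\top Sy,\qquad\bar x=x+\kappa,\qquad\varepsilon^2=|p|^2+\operatorname{tr}S=m\varrho^2 .$$
Then $\kappa^2+\sigma^2\le\varepsilon^2|y|^2$, and $d=aD$ with $D=|(\bar x,\sigma)|$. Define
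$$R=\frac\delta d-\frac1a-c\alpha=\frac1a\left(\frac{|\bar x-\kappa|}{D}-1\right)+c\left(\frac{|\alpha(\bar x,\sigma)+(\beta-\alpha)(\kappa,\sigma)|}{D}-\alpha\right).$$
The triangle inequality gives $|R\bar x|\le(1+1/a)\varepsilon|y|$. Since $\mathbb E[x\bar x]=1$,
$$\dot a=a\,\mathbb E[(\delta/d-1)x\bar x]=1-a/a_*+O((1+a)\varepsilon).\tag{9}$$
Combining (8) and (9) with $\det\Theta^\top\Theta=a^{2(m+1)}\det S$ gives
$$\frac{1}{2(m+1)}\frac d{dt}\log\det S=\mathbb ER-\mathbb E[Rx\bar x].\tag{10}$$

We claim that (10) is positive at every full-rank matrix with $\varepsilon$ and $|a-a_*|$ small. Suppose instead that it is nonpositive along a sequence with $\varepsilon\to0$ and $a\to a_*$. Pass to a subsequence on which $p/\varepsilon$ and $S/\varepsilon^2$ converge. Then $(\kappa,\sigma)/\varepsilon\to(\hat\kappa,\hat\sigma)$ for each $y$, and $\mathbb E[\hat\kappa^2+\hat\sigma^2]=1$.

The last term of (10) is always $O(\varepsilon)$. If $\alpha>0$, then for fixed $y$ and $x\ne0$ we have $R\bar x=\kappa(c(\beta-\alpha)-1/a)+O(\varepsilon^2)$. Since $\mathbb E[x\kappa]=0$, dominated convergence improves the bound to $o(\varepsilon)$.

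To estimate $\mathbb ER$, condition on $y$, so that $\bar x\sim\mathcal N(\kappa,1)$. Split both $R$ and this density into even and odd parts in $\bar x$. We have $|R^{\rm odd}|\le(1+1/a)|\kappa|/|\bar x|$. The odd part of the density is $\tanh(\kappa\bar x)$ times its even part. So the odd parts contribute $O(\varepsilon^2)$. For the even part, convexity of the norm gives
$$R^{\rm even}\ge\frac1a\left(\frac{\max(|\bar x|,|\kappa|)}{D}-1\right)+c\left(\frac{\sqrt{\alpha^2\bar x^2+\beta^2\sigma^2}}{D}-\alpha\right).\tag{11}$$

Substitute $\bar x=\varepsilon\tau$. The second bracket is nonnegative. The first is at least $|\tau|/\sqrt{\tau^2+|y|^2}-1$, which is integrable in $(\tau,y)$. The even part of the density is at most $(2\pi)^{-1/2}$ and converges to that value. Fatou's lemma yields
$$\liminf\frac{\mathbb ER}{\varepsilon}\ge\frac1{\sqrt{2\pi}}\,\mathbb E_y\int_{\mathbb R}\hat R^{\rm even}\,d\tau,$$
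where $\hat R$ is $R$ evaluated at $(\bar x,\kappa,\sigma,a)=(\tau,\hat\kappa,\hat\sigma,a_*)$. There are two cases.

- If $\alpha>0$, use (11) and $\int_0^\infty(1-\tau/\sqrt{1+\tau^2})\,d\tau=1$. The inner integral is at least $2\hat\sigma(cI-1/a_*)$, with strict inequality when $\hat\kappa\ne0$. By hypothesis $cI>1/a_*$, so its expectation is positive.
- If $\alpha=0$, the second term of $\hat R$ is $c\beta\sqrt{(\hat\kappa^2+\hat\sigma^2)/(\tau^2+\hat\sigma^2)}$. The expectation of the integral is then infinite.

Either way (10) is eventually positive, a contradiction. So the claim holds on a set $\{\varepsilon\le\varepsilon_0,\ |a-a_*|\le\varepsilon_0\}$ with $0<\varepsilon_0<a_*$.

By (9), there is $\varrho_0>0$ such that any trajectory with $\varrho\le\varrho_0$ for all large $t$ eventually stays in this set. There $\det S$ increases, so the trajectory lies in a compact set of full-rank matrices. On that compact set, (10) has a positive lower bound. This contradicts the boundedness of $S$ and proves Part 1.

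**Part 2.** By symmetry, balanced matrices stay balanced, and $\varrho=b/a$. Put
$$X=x^2,\qquad Y=\frac{|y|^2}m,\qquad\chi=\sqrt{\frac{X}{X+m\varrho^2Y}},\qquad f=\sqrt{\beta^2-(\beta^2-\alpha^2)\chi^2}.$$
Then $\delta/d=\chi/a+cf$, and
$$\dot a=\mathbb E[X\chi]-a(1-c\,\mathbb E[Xf]),\qquad\dot b=\mathbb E[Y\varrho\chi]-b(1-c\,\mathbb E[Yf]),$$
$$\dot\varrho/\varrho=c\,\mathbb E[(Y-X)f]-(\varrho/b)\,\mathbb E[(X-Y)\chi].\tag{12}$$

Let $F$ satisfy $|F(\chi)-F(1)|\le C(1-\chi^2)$. As $\varrho\to0$, we have $\mathbb E[XF]=F(1)+O(\varrho^2)$. The substitution $x=\varrho|y|\tau$ and dominated convergence give
$$\mathbb E[YF]=F(1)+C_m\varrho\int_0^\infty\Big(F\big(\tfrac{\tau}{\sqrt{1+\tau^2}}\big)-F(1)\Big)d\tau+o(\varrho),\tag{13}$$
where $C_m=\sqrt{2/\pi}\,\mathbb E[Y|y|]$. The integral equals $-1$ for $F=\chi$ and $-\pi/2$ for $F=\chi^2$. When $\alpha>0$, it equals $I$ for $F=f$.

In Part 2 we have $cI<1/a_*$, which forces $\alpha>0$. Hence $\dot\varrho=C_m\varrho^2(cI-1/a+o(1))$. Together with (9), this shows that a small rectangle $\{|a-a_*|\le\zeta,\ 0<\varrho\le\varrho_1\}$ is forward invariant, with $\dot\varrho/\varrho^2$ bounded above by a negative constant. So $\varrho\to0$ and $a\to a_*$.

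**Part 3.** Since $\mathbb EX=\mathbb EY$, we have $\mathbb E[(X-Y)F]>0$ for every strictly increasing function $F$ of $X/Y$. This applies to $\chi$ and to $|x|/|y|$.

As $\varrho\to\infty$, $\varrho\chi$ increases to $|x|/|y|$ and $f\to\beta$. Since $b$ is bounded, (12) is negative for large $\varrho$. So $\varrho$ is bounded. The inequality $\dot a\ge\mathbb E[X\chi]-a$ then keeps $a$ away from zero.

In the coordinates $(\varrho,b)\in(0,\infty)^2$, $\dot\varrho$ increases with $b$. Also $\dot b$ increases with $\varrho$, because $\varrho\chi$ and $f$ do. For a $C^1$ planar system with nonnegative off-diagonal derivatives, each coordinate of a solution is eventually monotone [18, Chapter 3]. Thus the trajectory converges. By Part 1, its limit is an equilibrium with $\varrho>0$.

At that equilibrium, $E=\chi/a+cf-1$ satisfies $\mathbb E[XE]=\mathbb E[YE]=0$ and is strictly concave in $\chi$. If $E\ge0$ at $\chi=1$, it changes sign exactly once, from negative to positive, at some ratio $X/Y=\lambda_0$. Then $\mathbb E[(X-\lambda_0Y)E]>0$, which is impossible. Hence $1/a+c\alpha<1$, that is, $a>a_*$.

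Eliminating $a$ from the two equilibrium equations gives
$$(1-c\beta)\,\mathbb E[(X-Y)\chi]=c\,\Lambda(\beta-f),\qquad\Lambda(F)=\mathbb E[Y\chi]\,\mathbb E[XF]-\mathbb E[X\chi]\,\mathbb E[YF].$$
With primes denoting an independent copy, for $j\ge1$,
$$\Lambda(\chi^{2j})=\tfrac12\mathbb E\big[\chi\chi'(XY'-X'Y)(\chi^{2j-1}-\chi'^{\,2j-1})\big]>0 .$$
The power series of $\beta-f$ in $\chi^2$ has nonnegative coefficients. The first is $(\beta^2-\alpha^2)/(2\beta)\ge(\beta-\alpha)/2$. Therefore
$$\frac{1-c\beta}{c(\beta-\alpha)}\ge\frac{\Lambda(\chi^2)}{2\,\mathbb E[(X-Y)\chi]} .$$
The right side depends only on $m$ and $\varrho$, and is positive and continuous in $\varrho$. By (13) it tends to $(\pi-2)/4>0$ as $\varrho\to0$. It is therefore bounded away from zero on every bounded range of $\varrho$. So $\varrho\to\infty$ when the left side tends to zero. ∎

### B.4 Proposition 1

Identify $\phi$ with the operator $X:v\mapsto\langle v,\phi\rangle$, and use Hilbert–Schmidt norms. The orthogonal projection $\Pi=\mathrm{Id}-\mathbb E_\xi$ commutes with the contraction $P$ and annihilates $\bar r$. Put $Y=\Pi X$.

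The flow is $\dot X=(\bar r\bar r^*+\gamma PXX^*P^*-XX^*)X$. It exists for all time, since $\frac12\frac d{dt}\|X\|^2\le\|XX^*\|-(1-\gamma)\|XX^*\|^2$ is bounded above. Moreover,
$$\tfrac12\tfrac d{dt}\|Y\|^2=\gamma\langle YX^*,PYX^*P^*\rangle-\|YX^*\|^2\le-(1-\gamma)\|YY^*\|^2\le-\tfrac{1-\gamma}n\|Y\|^4 .$$
Integration gives the first claim.

For fitted iteration, let $\tilde X_k=[\bar r,\sqrt\gamma PX_k]$. By the Eckart–Young theorem, $X_{k+1}=\tilde X_kO_k$, where $[O_k,o_k]$ is an orthogonal matrix and $\lambda_k=\|\tilde X_ko_k\|^2$ is the $(n+1)$st eigenvalue of $\tilde X_k\tilde X_k^*$. Hence $\|Y_{k+1}\|^2\le\gamma\|Y_k\|^2$. By induction,
$$\tilde X_k\tilde X_k^*\preceq\sum_{j\le k}\gamma^j(P^j\bar r)(P^j\bar r)^*+\gamma^{k+1}\|X_0\|^2\,\mathrm{Id}.$$
The first $n$ terms have total rank at most $n$, so $\limsup_k\lambda_k\le\gamma^n/(1-\gamma)$.

Define $v_0=0$ and $(v_{k+1},t_k)=[O_k,o_k]^\top(1,\sqrt\gamma\,v_k)$. Then $|v_{k+1}|^2+t_k^2=1+\gamma|v_k|^2$, so $\sum_{j\le k}\gamma^{k-j}t_j^2\le1/(1-\gamma)$. By the Bellman equation, the error $e_k=\|V^\pi-\mathbb EV^\pi-X_kv_k\|$ satisfies $e_{k+1}\le\gamma e_k+|t_k|\sqrt{\lambda_k}$. Cauchy–Schwarz gives $\limsup_k e_k\le\limsup_k\sqrt{\lambda_k}/(1-\gamma)$, as required. ∎

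### B.5 Proposition 2

Write $t=t_k>0$. Euclidean squared-distance matrices, in unrestricted dimension, form a convex cone. The loss is strictly convex in their off-diagonal entries. Averaging over the two bit flips therefore strictly improves any matrix that is not invariant under them.

An invariant matrix has a task side $a$, a distractor side $b$ and a diagonal $e$. The quadrilateral inequality gives $e\le R:=\sqrt{a^2+b^2}$. With $R_0=\sqrt{1+t^2}$,
$$8J=(a-1)^2+(b-t)^2+(e-1-t)^2\ge(R-R_0)^2+(1+t-R)_+^2 .$$
The right side is uniquely minimized at $R=(R_0+1+t)/2$. There, equality holds exactly when $(a,b)=(R/R_0)(1,t)$ and $e=R$. This is a planar rectangle, so it is available for every $n\ge2$.

Its two next-latent laws are translates at distance $b$, so $t_{k+1}=cb$. This is the stated recursion. The map $t_k\mapsto t_{k+1}$ is continuous and increasing, and it exceeds the identity exactly when $t+1/t<c^2/(2(1-c))$. The limits follow. ∎
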